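# The empirical likelihood prior and the existence of moments of bias-reduced estimators

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bias formulas for maximum empirical likelihood estimators refer to one term of a stochastic expansion, and the estimator itself may have no expectation. We ask whether penalization by the empirical likelihood (EL) prior, a Jeffreys-type prior proposed for bias reduction, produces an estimator whose bias exists. For linear estimating equations with any numbers of parameters and instruments, we prove that it does, under moment and non-concentration conditions. For a scalar parameter, the actual bias is $O(n^{-2})$, even when the model is overidentified. The number of finite moments depends sharply on overidentification. In just-identified models, each moment is finite for large $n$. In overidentified models with endogenous regressors, the finite moments are exactly those of order less than two. No other prior does better: every estimator confined to the convex hull of the support of the EL, including a Bayesian EL posterior mean, has an infinite second moment.

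# 1 Introduction

Penalizing a parametric likelihood by Jeffreys prior can have two effects. In canonical exponential families it removes the first-order bias (Firth 1993), and in logistic regression it also keeps the estimate finite (Kosmidis and Firth 2021). The second effect gives the first its meaning, since an estimator without an expectation has no bias to reduce.

The EL offers a distribution-free basis for estimation and posterior inference (Qin and Lawless 1994; Owen 2001; Lazar 2003). Vexler, Zou, and Hutson (2018) derived a Jeffreys-type EL prior from a mutual information criterion and used it to penalize the maximum EL estimator (MELE). They showed that the first-order bias disappears for a single estimating function that is linear in a scalar parameter. As in Newey and Smith (2004), the bias there is the mean of a term in a stochastic expansion. The distinction matters already in their first simulation design, where the MELE has no expectation for normal data (see Section 4).

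The existence of moments has a long history in instrumental variables regression. With normal errors, two-stage least squares has integer moments up to the degree of overidentification (Kinal 1980). Fuller (1977) modified limited information maximum likelihood to obtain moments and remove the first-order bias. Related corrections of ratio estimators were given by Beale (1962) and Kosmidis and Lunardon (2024). Guggenberger (2008) reported numerical evidence of heavy tails for EL estimators, and Hausman et al. (2011) proposed a regularized continuously updated estimator with moments. Kunitomo (2002) modified the MELE to improve its asymptotic bias and mean squared error, and Andrews and Mikusheva (2022) used a Jeffreys-type prior for quasi-Bayes estimation under weak identification. To our knowledge, it has not been determined which moments a penalized MELE has.

This article has two aims: 1) to find the number of finite moments of the penalized MELE for linear estimating equations, and to decide whether another prior could supply more; and 2) to expand its actual expectation. The main difficulty is that an overidentified EL is positive only on a random and irregular set, which may even be empty (Grendár and Judge 2009). We show that this set can also be nonempty, tiny and remote, often enough to rule out a finite variance.

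Section 2 presents the results on moments, and Section 3 treats the bias. Section 4 contains examples, and Section 5 concludes. The propositions are proved in Appendix A and the supporting lemmas in Appendix B.

# 2 Moments of the Penalized MELE

Let $X_i=(Y_i,W_i,Z_i)$, $i=1,\ldots,n$, be independent copies of $X=(Y,W,Z)\in\mathbb R\times\mathbb R^p\times\mathbb R^q$, where $q\ge p$. Consider
$$G(X,\theta)=Z(Y-W^T\theta),\qquad \theta\in\mathbb R^p .$$
The EL ratio is
$$R(\theta)=\max\Big\{\prod_{i=1}^n w_i:\ w_i\ge0,\ \sum_{i=1}^n w_i=n,\ \sum_{i=1}^n w_iG(X_i,\theta)=0\Big\},$$
with $R(\theta)=0$ if no such weights exist. Put $\hat D=n^{-1}\sum Z_iW_i^T$ and $\hat\Omega(\theta)=n^{-1}\sum G(X_i,\theta)G(X_i,\theta)^T$. Define the EL prior
$$\hat\pi(\theta)=\det\{\hat D^T\hat\Omega(\theta)^{-1}\hat D\}^{1/2}.$$
For $p=q=1$, this is the prior $\{\sigma^2(\theta)\}^{-1/2}$ of Vexler, Zou, and Hutson (2018), evaluated at sample moments as in their data analysis.

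Fix $\alpha>0$; their choice is $\alpha=1$. The penalized MELE $\tilde\theta$ is any measurable global maximizer of $R(\theta)\hat\pi(\theta)^\alpha$ over $\mathbb R^p$. We set $\tilde\theta=0$ if this function vanishes identically. Write $A=(Y,-W^T)^T$ and consider the following conditions.

**(C1)** The vectors $A$ and $Z$ have finite moments of all orders.

**(C2)** There is a constant $K$ such that
$$\Pr(|\nu^TZ|\le\varepsilon)\le K\varepsilon,\qquad \Pr(|\Pi A|\le\varepsilon)\le K\varepsilon^k$$
for all $\varepsilon>0$, unit vectors $\nu$, and orthogonal projections $\Pi$ of rank $k\in\{1,2\}$.

**(C3)** The second bound in (C2) also holds conditionally on $Z$.

Condition (C2) allows an intercept and continuous exogenous regressors. It holds if each of $A$ and $Z$ has at most one constant coordinate, which is nonzero, and its other coordinates have a joint density bounded by $Ce^{-c|x|}$. Indeed, multiplying such a vector by an independent uniform variable on $[1,2]$ gives a vector with bounded marginal densities. Condition (C3) requires every regressor to contain noise not explained by $Z$. It holds if $A$ given $Z$ is normal with covariance bounded below.

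Below, $C$ and $c$ are positive constants that do not depend on $n$ or the data, unless stated otherwise.

*Proposition 1.* Assume (C1) and (C2), and let $0<s<3/2$. Then
$$E|\tilde\theta|^s\le Cn^c\qquad\text{for all } n\ge p+q .$$
If (C3) also holds, the conclusion is valid for all $0<s<2$.

Thus the penalized MELE has an expectation. Neither identification nor correct specification is required, so the instruments may even be irrelevant. The next result shows that the exponent two cannot be improved by changing the prior.

*Proposition 2.* Let $q>p$ and $n\ge p+q$. Assume that, almost surely, any $q$ of the $Z_i$ are linearly independent and the conditional law of $A$ given $Z$ has a density that is continuous and positive at the origin. Let $\theta^*$ be any estimator that lies in the closed convex hull of $\{\theta:R(\theta)>0\}$ whenever this set is nonempty. Then
$$\liminf_{t\to\infty}\ t^2\Pr(|\theta^*|>t)>0 .$$

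Proposition 2 covers EL posterior modes and means under any positive prior, data-dependent or not. It also covers exponentially tilted EL (Schennach 2007), which has the same support. How the estimator is defined when the support is empty plays no role. Under these assumptions $\hat D$ has rank $p$ almost surely, so the proposition applies to $\tilde\theta$.

*Corollary 1.* Under (C1)–(C3) and the conditions of Proposition 2, $E|\tilde\theta|^s<\infty$ for $s>0$ if and only if $s<2$. This threshold does not depend on $n$, $p$, $q$ or $\alpha$.

The obstruction is absent when $q=p$. In this case it suffices to assume that, for some $K,\zeta>0$,
$$\Pr(|\nu^TZ|\,|b^TA|\le\varepsilon)\le K\varepsilon^\zeta\quad\text{for all unit vectors }\nu,b\text{ and all }\varepsilon>0. \tag{1}$$
Condition (C2) implies (1) with $\zeta=1/2$.

*Proposition 3.* Let $q=p$, and assume (C1) and (1). For every $s>0$, we have $E|\tilde\theta|^s\le Cn^c$ for all sufficiently large $n$.

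The pattern is the reverse of that for two-stage least squares, where each additional instrument supplies one more moment. Here a single surplus instrument destroys the variance.

# 3 Bias Reduction of the MELE

Suppose that $EG(X,\theta_0)=0$ and that $D=E(ZW^T)$ has rank $p$. Define
$$u=Y-W^T\theta_0,\quad \Omega=E(u^2ZZ^T),\quad \Sigma=(D^T\Omega^{-1}D)^{-1},\quad H=\Sigma D^T\Omega^{-1},\quad \xi=HZ .$$

*Proposition 4.* Assume in addition the conditions of Proposition 1 or of Proposition 3. Then
$$E\tilde\theta=\theta_0+\frac1nE\big[u\{\alpha(\xi^T\Sigma^{-1}\xi)\Sigma-\xi\xi^T\}W\big]+O(n^{-2}). \tag{2}$$
Moreover, $E|n^{1/2}(\tilde\theta-\theta_0)|^s\to E|N(0,\Sigma)|^s$ for every $s$ allowed in the corresponding proposition.

The term of (2) that does not involve $\alpha$ is the first-order EL bias of Newey and Smith (2004). Here the left side is the expectation of the untruncated estimator.

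*Corollary 2.* Under the conditions of Proposition 4, $E\tilde\theta=\theta_0+O(n^{-2})$ in each of the following cases:

(a) $p=1$ and $\alpha=1$, for any $q$ and any form of heteroskedasticity;

(b) $\alpha=1/p$, and $E(u^2\mid Z)$ and $E(uW\mid Z)$ are constant.

Indeed, for $p=1$ the coefficient of $1/n$ in (2) is $(\alpha-1)E(u\xi^2W)$. In case (b), $E(\xi\xi^T)=\Sigma/Eu^2$, so the coefficient is $(\alpha p-1)\Sigma E(uW)/Eu^2$. Part (a) turns the linear case of Proposition 3 of Vexler, Zou, and Hutson (2018) into a statement about the actual bias, and extends it to overidentified models.

# 4 Examples

*(i) A ratio.* The first design of Vexler, Zou, and Hutson (2018) uses $G(x,\theta)=x^2-2\theta x$. For normal data, the MELE satisfies
$$|\hat\theta|=\frac{\sum X_i^2}{2|\sum X_i|}\ge\frac{\sum(X_i-\bar X)^2}{2n|\bar X|}.$$
The last numerator and denominator are independent, so $E|\hat\theta|=\infty$ for all $n\ge2$.

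Here $Z=1$ and $b^TA=X(b_0X-2b_1)$. Condition (1) holds with $\zeta=1/4$, as is seen by separating $|b_0|\ge\varepsilon^{1/4}$ from $|b_0|<\varepsilon^{1/4}$. If $EX\ne0$ and $\alpha=1$, the penalized MELE therefore has bias $O(n^{-2})$ and mean squared error $\{\Sigma+o(1)\}/n$.

*(ii) The smallest overidentified sample.* Let $p=1$, $q=2$ and $n=3$. The instruments satisfy a single relation $\sum c_iZ_i=0$, and $R(\theta)>0$ exactly when the three numbers $c_i(Y_i-\theta W_i)$ have a common sign. The support is therefore empty, or it is one of the three arcs into which the ratios $Y_i/W_i$ cut the projective line. With normal errors, both endpoints of such an arc exceed $t$ with probability of order $t^{-2}$. No prior can pull an estimator out of that arc. Proposition 2 shows that this mechanism persists for all sample sizes and dimensions.

# 5 Conclusion

For linear estimating equations, the EL prior gives the MELE an expectation and, for a scalar parameter, removes its first-order term. Under the conditions of Corollary 1, it also attains the largest range of finite moments available to any prior.

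A finite variance can be restored by leaving the support of the EL. For example, replace $R$ by $\max(R,\varrho_n)$ with $0<\varrho_n\le1$, a floor of the kind Vexler, Zou, and Hutson (2018) introduced for their information functional. Comparison with $\theta=0$ in (A.4) below bounds the resulting maximizer by $\varrho_n^{-1/(p\alpha)}(\Lambda_+/\Lambda_-)^{1/2}$. By Lemma A4, this has a finite second moment for large $n$.

The limit in Proposition 2 depends on $n$ and may be very small, so the infinite variance need not be visible in simulations. For overidentified models with exogenous regressors we have proved the existence of moments only below order $3/2$. The exact threshold in that case, and the treatment of nonlinear estimating functions, remain open.

## Appendix A. Proofs of the Propositions

For nonzero $b=(b_0,\ldots,b_p)^T$, put $r_i(b)=A_i^Tb$, $G_i(b)=Z_ir_i(b)$ and $\bar G(b)=n^{-1}\sum G_i(b)$. Define $R(b)$ and $\hat\Omega(b)$ from these vectors, so that $b=(1,\theta)$ recovers the earlier notation. Let
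$$\Psi(b)=R(b)\det\{\hat D^T\hat\Omega(b)^{-1}\hat D\}^{\alpha/2},\qquad F(b)=|b_0|^{p\alpha}\Psi(b).$$
The function $F$ is invariant under rescaling of $b$, and $F(1,\theta)$ is the penalized EL. Positive numbers $y_i$ with $\sum y_iG_i(b)=0$ and average $\bar y$ give
$$R(b)\ge\prod_{i=1}^n(y_i/\bar y). \tag{A.1}$$

The function $R$ is upper semicontinuous. If $R(b)>0$ and $\hat\Omega(b)$ is nonsingular, then zero is interior to the convex hull of the $G_i(b)$. In that case $R$ is positive and smooth near $b$, and the optimal weights are $w_i=\{1+\lambda^TG_i(b)\}^{-1}$ for a Lagrange multiplier $\lambda$ (Qin and Lawless 1994; Owen 2001). Hence, when $\hat\Omega(b)$ is nonsingular for all $b\neq0$, the function $F$ is continuous on the unit sphere and $\tilde\theta$ exists.

*Proof of Proposition 1.* By (C2), almost surely any $q$ of the $Z_i$, any $p+1$ of the $A_i$, and any $p$ of the $W_i$ are linearly independent. At most $p$ residuals vanish at any $b\ne0$, so $\hat\Omega(b)$ is nonsingular. We first bound $|\tilde\theta|$ deterministically and then take expectations.

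Put $a=1+\max_i(|A_i|+|Z_i|)$. For an index set $I$ of size $p$, let $v_I$ be a unit vector orthogonal to all $A_i$, $i\in I$. Define
$$\mu_I=\min_{j\notin I}|A_j^Tv_I|,\qquad N_I=\sum_{S}\sum_{l\in S}\frac1{\operatorname{dist}(Z_l,\operatorname{span}Z_{S\setminus l})},$$
where $S$ runs over the index sets of size $q$ disjoint from $I$.

For an index set $J$ of size $p-1$, consider the plane orthogonal to all $A_i$, $i\in J$. Let $d_J$ be its shortest vector with first coordinate one, and let $o_J$ be a unit vector in it with first coordinate zero. These vectors are orthogonal. Solving $W_i^T\theta=Y_i$, $i\in J$, with the dual basis gives
$$|d_J|\le aL_J,\qquad L_J=1+\sum_{i\in J}\frac1{\operatorname{dist}(W_i,\operatorname{span}W_{J\setminus i})}.$$

*Stage I.* We show that, with $I=J\cup\{k\}$,
$$|\tilde\theta|\le Cn^2a^3\max_{J,\;k\notin J}V_{J,k},\qquad V_{J,k}=L_J\min\Big\{\frac1{|A_k^To_J|},\ \frac{N_I}{\mu_I}\Big\}. \tag{A.2}$$
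The tool is the following lemma. Its second part allows $p$ small residuals to be enlarged by an arbitrarily large common factor at a bounded cost.

*Lemma A1.* Let $\eta=1/(2n)$. Suppose that $R(b)>0$ and that all $r_i=r_i(b)$ are nonzero, and write $r_i'=r_i(b')$. Then $\Psi(b')\ge\Psi(b)/(6\cdot3^{p\alpha/2})$ in each of the following cases:

(a) $|r_i'-r_i|\le\eta|r_i|$ for all $i$;

(b) for some $I$ of size $p$ and some $\gamma\ge0$, we have $r_i'=(1+\gamma)r_i$ for $i\in I$, and $|r_i'-r_i|\le\eta m/(aN_I)$ for all $i$, where $m=\min_{j\notin I}|r_j|$.

We may assume $\max F>0$. By continuity, it suffices to bound $T=|\beta|$ for every $\beta=(1,\theta)$ with nonzero residuals $r_i$ and $F(\beta)\ge\frac12\max F$. Since $F=|b_0|^{p\alpha}\Psi$ and $F(\beta)=\Psi(\beta)$, any point $b$ reached from $\beta$ by at most two applications of Lemma A1 has $|b_0|\le C$. Applying this to $b\pm d$ gives the following rule.

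(∗) Suppose that $b$ equals $\beta$ or is reached from it by one application of Lemma A1. If $|A_i^Td|\le\eta|r_i(b)|$ for all $i$, then $|d_0|\le C$.

The cone $\{b:r_iA_i^Tb\ge0\text{ for all }i\}$ is pointed, and its extreme rays are spanned by vectors $\pm v_I$. By Carathéodory's theorem, $\beta$ is a nonnegative combination of at most $p+1$ of these vectors. One coefficient is at least $T/(p+1)$. There is no cancellation in the residuals, so for the corresponding $I$,
$$|r_j|\ge\frac{T}{p+1}|A_j^Tv_I|\qquad\text{for all }j. \tag{A.3}$$

Let $f_i$, $i\in I$, be the basis of $\operatorname{span}A_I$ dual to $A_i$, $i\in I$. Choose $k\in I$ to maximize $|r_k||f_k|$, and put $J=I\setminus k$. We use (∗) twice.

First take $b=\beta$ and $d=\eta Tv_I/(p+1)$, which is allowed by (A.3). This gives $T\le Cn/|(v_I)_0|$. The vector $v_I$ is proportional to
$$(A_k^To_J)\frac{d_J}{|d_J|}-\frac{A_k^Td_J}{|d_J|}\,o_J ,$$
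whose norm is at most $a$ and whose first coordinate is $A_k^To_J/|d_J|$. Therefore
$$T\le Cna^2L_J/|A_k^To_J| .$$

Next put $m=\min_{j\notin I}|r_j|$ and $\ell=\eta m/(a^2N_I)$, and set
$$b=\beta+\gamma\sum_{i\in I}r_if_i,\qquad \gamma=\frac{\ell}{p|r_k||f_k|}.$$
Then $|b-\beta|\le\ell$, so Lemma A1(b) applies. Moreover, $|r_k(b)||f_k|\ge\ell/p$. Take $d=\eta\ell\,d_J/(p|d_J|)$. The hypothesis of (∗) holds for each index:

- For $i\in J$, we have $A_i^Td=0$.
- Since $\operatorname{dist}(A_k,\operatorname{span}A_J)=1/|f_k|$, we have $|A_k^Td|\le|d|/|f_k|\le\eta|r_k(b)|$.
- For $j\notin I$, since $aN_I\ge1$, we have $|A_j^Td|\le\eta^2m\le\eta|r_j(b)|$.

Hence $\eta\ell/(p|d_J|)\le C$. By (A.3), $m\ge T\mu_I/(p+1)$, and so
$$T\le Cn^2a^3L_JN_I/\mu_I .$$
The two bounds on $T$ prove (A.2).

*Stage II.* Each distance in $L_J$ is the length of a rank-two projection of $A_i$, and the projection is determined by other observations. Thus (C2) gives $EL_J^s\le C$ for $s<2$. Write $X_I$ for the observations indexed by $I$. For $0<t<1$, (C2) and the subadditivity of $x^t$ give
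$$E(|A_k^To_J|^{-t}\mid X_J)\le C,\qquad E(\mu_I^{-t}\mid X_I)\le Cn,\qquad EN_I^t\le Cn^q .$$
The variable $N_I$ is independent of $X_I$. By the Cauchy–Schwarz inequality,
$$E\{(N_I/\mu_I)^t\mid X_I\}\le Cn^c\qquad\text{for }t<1/2 .$$
Under (C3) this holds for all $t<1$, because the bound for $\mu_I^{-t}$ remains valid given $Z_1,\ldots,Z_n$.

For $s<3/2$, use
$$V_{J,k}^s\le L_J^s\,|A_k^To_J|^{-2s/3}(N_I/\mu_I)^{s/3}.$$
For $s<2$ under (C3), use instead
$$V_{J,k}^s\le L_J^s\,|A_k^To_J|^{-s/2}(N_I/\mu_I)^{s/2}.$$
Integrating over the observations outside $I$, then over $X_k$, and then over $X_J$, gives $EV_{J,k}^s\le Cn^c$ in both cases. There are at most $n^p$ pairs $(J,k)$. By (C1), every moment of $a$ is $O(n)$. Hölder's inequality in (A.2), with a slightly larger admissible $s$, completes the proof. ∎

*Proof of Proposition 2.* Condition on $Z_1,\ldots,Z_n$. In this proof, constants may depend on these vectors and on $n$. The density of $(A_1,\ldots,A_n)$ is bounded below on $\mathcal B^n$ for some open ball $\mathcal B$ centered at the origin. Put
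$$\mathcal S=\{b:|b|=1,\ R(b)>0\}.$$
Let $\mathcal E_\varepsilon\subset\mathcal B^n$ consist of the configurations for which $\mathcal S$ is nonempty and lies within distance $\varepsilon$ of $\{v,-v\}$ for some unit vector $v$.

*Lemma A2.* We have $\liminf_{\varepsilon\to0}\operatorname{vol}(\mathcal E_\varepsilon)/\varepsilon>0$.

Let $\mathcal E_\varepsilon'$ be the part of $\mathcal E_\varepsilon$ on which $v$ can be chosen with $2\varepsilon\le v_0\le3\varepsilon$. Applying one orthogonal matrix $O$ to all the $A_i$ preserves volume and maps $\mathcal S$ to $O\mathcal S$. For Haar-distributed $O$, the first coordinate of $Ov$ lies in $[2\varepsilon,3\varepsilon]$ with probability at least $c\varepsilon$. Averaging over $O$ gives, for small $\varepsilon$,
$$\operatorname{vol}(\mathcal E_\varepsilon')\ge c\varepsilon\operatorname{vol}(\mathcal E_\varepsilon)\ge c\varepsilon^2 .$$

On $\mathcal E_\varepsilon'$, each $b\in\mathcal S$ near $v$ satisfies $\varepsilon\le b_0\le4\varepsilon$ and $v^Tb\ge1/2$. Since $\mathcal S=-\mathcal S$, the set $\{\theta:R(\theta)>0\}$ is nonempty and is contained in the half-space $v^T(1,\theta)\ge1/(8\varepsilon)$. So is its closed convex hull, and hence $|\theta^*|\ge1/(8\varepsilon)-1$. This proves the assertion conditionally on the instruments. Fatou's lemma removes the conditioning. ∎

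*Proof of Proposition 3.* Let $\Lambda_-$ and $\Lambda_+$ be the minimum and maximum of $\nu^T\hat\Omega(b)\nu$ over unit vectors $\nu$ and $b$. When $\Lambda_->0$ and $\hat D$ has rank $p$,
$$(|b|^2\Lambda_+)^{-p/2}\le\frac{\det\{\hat D^T\hat\Omega(b)^{-1}\hat D\}^{1/2}}{\det(\hat D^T\hat D)^{1/2}}\le(|b|^2\Lambda_-)^{-p/2}. \tag{A.4}$$
This inequality and the next two lemmas hold for any $q\ge p$.

*Lemma A3.* At a given $b$, put $x_i=G_i^T\hat\Omega^{-1}\bar G$ and $Q=n\bar G^T\hat\Omega^{-1}\bar G$. If $\max_i|x_i|\le1/2$, and in particular if $Q\le1/4$, then $R(b)\ge e^{-2Q}$.

*Lemma A4.* Under (C1) and (1), for each $s>0$ we have $E\Lambda_-^{-s}\le Cn^s$ for all large $n$.

If $\hat D$ is singular, then $\tilde\theta=0$, so assume it is not. Since $q=p$, there is a unit vector $\hat b$ with $\bar G(\hat b)=0$ and $\hat b_0\ge0$. Put
$$b=\hat b+t(1,0,\ldots,0)^T,\qquad t=\tfrac12\{\Lambda_-/(n\Lambda_+)\}^{1/2}.$$
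Then $1\le|b|\le2$, $b_0\ge t$ and $|\bar G(b)|^2\le t^2\Lambda_+$. Thus $Q\le1/4$, and Lemma A3 gives $R(b)\ge e^{-1/2}$. Combining $F(1,\tilde\theta)\ge F(b)$ and $R\le1$ with (A.4), we obtain
$$|\tilde\theta|\le4e^{1/(2p\alpha)}\,n^{1/2}\Lambda_+/\Lambda_- .$$
The result follows from $\Lambda_+\le a^4$, Lemma A4 and the Cauchy–Schwarz inequality. ∎

*Proof of Proposition 4.* We use the standard reduction to a smooth function of sample means (Bhattacharya and Ghosh 1978). Let $M$ collect the sample means of all monomials of degree at most five in the entries of $ZA^T$. Put $\Delta=M-EM$ and $\tau=n^{-0.45}$, and define the event
$$\mathcal G=\{|\Delta|\le\tau,\ \max_i|Z_i||A_i|\le n^{0.01}\}.$$
By (C1) and Markov's inequality, $\Pr(\mathcal G^c)=O(n^{-k})$ for every $k$. By Hölder's inequality and Proposition 1 or 3, the contribution of $\mathcal G^c$ to the expectations in the proposition is also $O(n^{-k})$ for every $k$. This is where the finite-sample bounds are needed.

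*Lemma A5.* On $\mathcal G$, for large $n$, we have $R(\tilde\theta)>0$ and $|\tilde\theta-\theta_0|+|\lambda|\le C\tau$, where $\lambda$ is the multiplier at $\tilde\theta$.

Write $B=ZW^T$, $g=Zu$, $G_i=G(X_i,\tilde\theta)$ and $h=1/n$. The first-order conditions are
$$\frac1n\sum w_iG_i=0,\qquad \frac1n\sum w_iB_i^T\lambda+\alpha h\nabla\log\hat\pi(\tilde\theta)=0,\qquad w_i=\frac1{1+\lambda^TG_i}.$$
On $\mathcal G$, $\max_i|\lambda^TG_i|\le Cn^{-0.44}$. Replacing $w_i$ by $\sum_{l=0}^4(-\lambda^TG_i)^l$ therefore changes both equations by $O(n^{-2})$.

The resulting left sides form a smooth function of $(\delta,\lambda,\Delta,h)$, where $\delta=\theta-\theta_0$, and this function vanishes at the origin. Its derivative in $(\delta,\lambda)$ at the origin is the invertible map
$$(\delta,\lambda)\mapsto(-D\delta-\Omega\lambda,\ D^T\lambda).$$
The implicit function theorem gives a smooth function $\psi$ with $\psi(0,0)=0$ such that, uniformly on $\mathcal G$,
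$$\tilde\theta-\theta_0=\psi(\Delta,h)+O(n^{-2}).$$

Expand $\psi$ with remainder $O(|\Delta|^4+h|\Delta|^2+h^2)$. The terms linear in $\Delta$ have mean zero. The cubic term and the remainder have mean $O(n^{-2})$, and the polynomial terms contribute negligibly on $\mathcal G^c$. Thus $E\tilde\theta-\theta_0=E\delta_2+O(n^{-2})$, where $\delta_2$ is the sum of the term quadratic in $\Delta$ and the term in $h$ alone.

Put $P=\Omega^{-1}-\Omega^{-1}DH$. The linear terms of the solution are $\delta_1=H\bar g$ and $\lambda_1=P\bar g$. The next terms satisfy $D\delta_2+\Omega\lambda_2=U_1$ and $D^T\lambda_2=U_2$, where
$$U_1=-(\hat D-D)\delta_1-\{\hat\Omega(\theta_0)-\Omega\}\lambda_1+E_X(B\delta_1g^T+g\delta_1^TB^T)\lambda_1+E_X\{g(g^T\lambda_1)^2\},$$
$$U_2=-(\hat D-D)^T\lambda_1+E_X(B^T\lambda_1\lambda_1^Tg)-\alpha h\nabla\log\pi(\theta_0).$$
Here $E_X$ integrates over a new observation, and $\pi$ is the population version of $\hat\pi$. Solving gives $\delta_2=HU_1-\Sigma U_2$.

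We have $E(\delta_1\lambda_1^T)=0$ and $nE(\lambda_1\lambda_1^T)=P$. Therefore
$$nEU_1=-E(BHg)-E(gg^TPg)+E(gg^TPg)=-E(BHg),$$
$$nEU_2=-E(B^TPg)+E(B^TPg)-\alpha\nabla\log\pi(\theta_0)=-\alpha\nabla\log\pi(\theta_0).$$
Finally, $HBHg=u\xi\xi^TW$, and differentiation of the determinant gives $\nabla\log\pi(\theta_0)=E\{u(\xi^T\Sigma^{-1}\xi)W\}$. This proves (2).

On $\mathcal G$ we also have $\tilde\theta-\theta_0=H\bar g+O(|\Delta|^2+h)$. All moments of $n^{1/2}|\Delta|$ are bounded, so the second assertion follows from the central limit theorem and uniform integrability. ∎

## Appendix B. Proofs of the Lemmas

*Proof of Lemma A1.* Let $w_i$ be the optimal weights at $b$. It suffices to prove $R(b')\ge R(b)/6$ and $\hat\Omega(b')\preceq3\hat\Omega(b)$. In case (a), both follow by taking $y_i=w_ir_i/r_i'$ in (A.1) and using $|r_i'|\le(1+\eta)|r_i|$.

In case (b), put $\kappa=aN_I\ge1$. The coordinates of any $Z_i$ in a basis $Z_S$, with $S$ disjoint from $I$, have $\ell^1$-norm at most $\kappa$. Let $x=\sum_{i\in I}w_iZ_ir_i$. The EL constraint shows that $-x$ lies in the cone generated by $Z_jr_j$, $j\notin I$. By Carathéodory's theorem,
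$$-x=\sum_{j\in S}z_jZ_jr_j$$
for one such $S$ and some $z_j\ge0$. Comparing coordinates in this basis gives
$$\gamma\sum_{j\in S}z_j\le\frac\kappa m\sum_{i\in I}w_i\gamma|r_i|\le n\eta .$$

Set $z_j=0$ outside $S$. Take $y_i=w_i$ for $i\in I$, and $y_j=(w_j+\gamma z_j)r_j/r_j'$ for $j\notin I$. Then
$$\sum y_iZ_ir_i'=(1+\gamma)x-x-\gamma x=0 .$$
Also $y_i\ge w_i/(1+\eta)$ and $\bar y\le(1+\eta)/(1-\eta)$. By (A.1),
$$R(b')\ge R(b)(1-\eta)^n(1+\eta)^{-2n}\ge R(b)/(2e).$$

For $j\notin I$ we have $r_j'^2\le2r_j^2$. For $i\in I$ we have $r_i'^2\le2r_i^2+2\eta^2m^2/\kappa^2$. For such $i$ and any $\nu$,
$$(\nu^TZ_i)^2m^2/\kappa^2\le m^2\max_{j\in S}(\nu^TZ_j)^2\le n\,\nu^T\hat\Omega(b)\nu .$$
Hence $\hat\Omega(b')\preceq(2+2p\eta^2)\hat\Omega(b)\preceq3\hat\Omega(b)$. ∎

*Proof of Lemma A2.* The argument uses the familiar mutation of a hyperplane arrangement, in which one simplicial cell collapses and reappears with new signs (Björner et al. 1999).

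We consider only configurations in general position, meaning that any $p+1$ of the $A_i$ are independent. For these, $\mathcal S$ is relatively open, so its points with nonzero residuals are dense in it. Call $\sigma\in\{-1,1\}^n$ *balanced* if $\sum y_i\sigma_iZ_i=0$ for some positive $y_i$. Call it *realized* if the system $\sigma_iA_i^Tb>0$, $i=1,\ldots,n$, has a solution. Then $\mathcal S$ is nonempty exactly when some balanced $\sigma$ is realized. We call such a configuration *feasible*.

Realization of a given $\sigma$ is an open condition, and so is its failure. Indeed, if $\sigma$ is not realized, Gordan's theorem puts zero in the convex hull of the $\sigma_iA_i$. By Carathéodory's theorem and general position, zero is then interior to a simplex spanned by $p+2$ of them.

Feasible configurations exist. Since $n>q$, the $Z_i$ satisfy a linear relation with no zero coefficient, and we may give the $Y_i$ the signs of its coefficients.

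Infeasible configurations also exist. Take $A_i=\Gamma Z_i$ with a generic $(p+1)\times q$ matrix $\Gamma$. This is in general position because $q>p$. Multiplying $\sum y_iZ_ir_i(b)=0$ by $b^T\Gamma$ gives $\sum y_ir_i(b)^2=0$, which is impossible for positive $y_i$.

After rescaling, both kinds occupy positive volume in $\mathcal B^n$. By Fubini's theorem there is an index, say 1, and a set of $(A_2,\ldots,A_n)$ of positive volume for which feasibility is not almost everywhere constant in $A_1\in\mathcal B$. Fix such $A_2,\ldots,A_n$.

For each $\sigma$, let $\mathcal C_\sigma=\{b:\sigma_iA_i^Tb\ge0,\ i\ge2\}$. Only cones with nonempty interior matter. Each is pointed and is generated by vectors $\pm v_I$ with $I\subset\{2,\ldots,n\}$. The sign vector $\sigma$ is realized exactly when $\sigma_1A_1^Tv'>0$ for some generator $v'$ of $\mathcal C_\sigma$.

Feasibility is therefore constant on each chamber into which the distinct hyperplanes $v_I^\perp$ cut $\mathcal B$. Some feasible chamber shares a facet with an infeasible one, and this facet lies in $v^\perp$ for some $v=\pm v_I$. Choose a compact subset $\mathcal K$ of the relative interior of the facet, with positive $p$-dimensional volume. For the appropriate sign of $v$ and small $t>0$, every point
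$$A_1=x+tv,\qquad x\in\mathcal K,$$
lies in the feasible chamber and satisfies $|A_1^Tv_{I'}|\ge c$ for all $I'\ne I$. Here $c$ may depend on $A_2,\ldots,A_n$.

Let $b\in\mathcal S$ have nonzero residuals, with sign vector $\sigma$. This $\sigma$ is not realized in the adjacent infeasible chamber. Hence every generator $v^{(l)}\ne\pm v$ of $\mathcal C_\sigma$ satisfies $\sigma_1A_1^Tv^{(l)}\le-c$, and some $v^{(0)}\in\{v,-v\}$ must be a generator. Writing $b=\sum_{l\ge0}\gamma_lv^{(l)}$ with $\gamma_l\ge0$, we obtain
$$0<\sigma_1A_1^Tb\le\gamma_0t-c\sum_{l\ge1}\gamma_l .$$
Thus $|b-\gamma_0v^{(0)}|\le\gamma_0t/c$. Since $|b|=1$, it follows that $|b-v^{(0)}|\le Ct$.

Consequently, the section of $\mathcal E_\varepsilon$ at $(A_2,\ldots,A_n)$ has volume at least a positive multiple of $\varepsilon$ for small $\varepsilon$. Fatou's lemma completes the proof. ∎

*Proof of Lemma A3.* We use the Euclidean likelihood weights $y_i=1-x_i$ (Owen 2001). Direct calculation gives $\sum y_iG_i=0$ and $\sum x_i=\sum x_i^2=Q$. In particular, $\bar y\le1$, and $Q\le1/4$ implies $\max_i|x_i|\le1/2$. Now apply (A.1) and the inequality $\log(1-x)\ge-x-x^2$, valid for $|x|\le1/2$. ∎

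*Proof of Lemma A4.* For a fixed integer $N$, put
$$\chi=\min_{|\nu|=|b|=1}\ \max_{i\le N}|\nu^TZ_i||b^TA_i| .$$
Then $\Lambda_-\ge\chi^2/n$ for $n\ge N$. Take $\varepsilon$-nets of the two spheres, with $O(\varepsilon^{-p-q})$ pairs in total. If $\chi\le\varepsilon<1$ and $\max_{i\le N}|Z_i||A_i|\le\varepsilon^{-1/2}$, then some pair satisfies $|\nu^TZ_i||b^TA_i|\le3\varepsilon^{1/2}$ for all $i\le N$. By (1),
$$\Pr(\chi\le\varepsilon)\le C\varepsilon^{N\zeta/2-p-q}+N\Pr(|Z||A|>\varepsilon^{-1/2}).$$
By (C1), this is $O(\varepsilon^{2s+1})$ when $N$ is large enough. Hence $E\chi^{-2s}<\infty$. ∎

*Proof of Lemma A5.* By (1), $E\hat\Omega(b)$ is positive definite for every unit vector $b$. On $\mathcal G$, for large $n$, the numbers $\Lambda_\pm$ are therefore bounded away from zero and infinity, and $\hat D$ has rank $p$.

Lemma A3 gives $R(\theta_0)\ge\exp(-Cn\tau^2)$, and (A.4) gives $\sup\hat\pi\le C\hat\pi(\theta_0)$. Thus
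$$R(\tilde\theta)\ge\exp(-Cn\tau^2).$$

Let $b=(1,\tilde\theta)/|(1,\tilde\theta)|$. Choose a vector $\nu$ with $|\nu|=\tau$ and $\nu^T\bar G(b)=\tau|\bar G(b)|$. The optimal weights satisfy $\sum w_i\{1+\nu^TG_i(b)\}=n$. The inequality between arithmetic and geometric means gives
$$-\log R(b)\ge\sum\log\{1+\nu^TG_i(b)\}\ge n\tau|\bar G(b)|-n\tau^2\Lambda_+ .$$
Hence $|\bar G(b)|\le C\tau$. Since $|\Delta|\le\tau$, this yields $|D(\tilde\theta-\theta_0)|\le C\tau|(1,\tilde\theta)|$, and so $|\tilde\theta-\theta_0|\le C\tau$.

Finally, the EL constraint at $\tilde\theta$ implies
$$\lambda^T\bar G=\frac1n\sum w_i(\lambda^TG_i)^2\ge\frac{\Lambda_-|\lambda|^2}{1+Cn^{0.01}|\lambda|}.$$
Since $|\bar G|\le C\tau$ and $n^{0.01}\tau\to0$, we conclude that $|\lambda|\le C\tau$. ∎

## References

Andrews, I., and Mikusheva, A. 2022. GMM is inadmissible under weak identification, arXiv:2204.12462.

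Beale, E. M. L. 1962. Some uses of computers in operational research, *Industrielle Organisation,* 31, 27–28.

Bhattacharya, R. N., and Ghosh, J. K. 1978. On the validity of the formal Edgeworth expansion, *The Annals of Statistics,* 6, 434–451.

Björner, A., Las Vergnas, M., Sturmfels, B., White, N., and Ziegler, G. M. 1999. *Oriented Matroids*, 2nd ed. Cambridge: Cambridge University Press.

Firth, D. 1993. Bias reduction of maximum likelihood estimates, *Biometrika,* 80, 27–38.

Fuller, W. A. 1977. Some properties of a modification of the limited information estimator, *Econometrica,* 45, 939–953.

Grendár, M., and Judge, G. 2009. Empty set problem of maximum empirical likelihood methods, *Electronic Journal of Statistics,* 3, 1542–1555.

Guggenberger, P. 2008. Finite sample evidence suggesting a heavy tail problem of the generalized empirical likelihood estimator, *Econometric Reviews,* 27, 526–541.

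Hausman, J., Lewis, R., Menzel, K., and Newey, W. 2011. Properties of the CUE estimator and a modification with moments, *Journal of Econometrics,* 165, 45–57.

Kinal, T. W. 1980. The existence of moments of k-class estimators, *Econometrica,* 48, 241–249.

Kosmidis, I., and Firth, D. 2021. Jeffreys-prior penalty, finiteness and shrinkage in binomial-response generalized linear models, *Biometrika,* 108, 71–82.

Kosmidis, I., and Lunardon, N. 2024. Empirical bias-reducing adjustments to estimating functions, *Journal of the Royal Statistical Society,* Series B, 86, 62–89.

Kunitomo, N. 2002. Improving small sample properties of the empirical likelihood estimation, Discussion Paper CIRJE-F-184, University of Tokyo.

Lazar, N. A. 2003. Bayesian empirical likelihood, *Biometrika,* 90, 319–326.

Newey, W. K., and Smith, R. J. 2004. Higher order properties of GMM and generalized empirical likelihood estimators, *Econometrica,* 72, 219–255.

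Owen, A. B. 2001. *Empirical Likelihood*. New York: Chapman and Hall.

Qin, J., and Lawless, J. 1994. Empirical likelihood and general estimating equations, *The Annals of Statistics,* 22, 300–325.

Schennach, S. M. 2007. Point estimation with exponentially tilted empirical likelihood, *The Annals of Statistics,* 35, 634–672.

Vexler, A., Zou, L., and Hutson, A. D. 2018. The empirical likelihood prior applied to bias reduction of general estimating equations, arXiv:1808.06222.
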